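# The Augmented Lagrangian Proximal Alternating Method Identifies a Discrete Pattern and, for Convex Data, Needs No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we strengthen the convergence theorem of Teng, Yang, Yu and Song for their augmented Lagrangian proximal alternating (ALPA) method for sparse discrete optimization. The method is not modified: it uses one known feasible point, its multipliers are not safeguarded, and its inner tolerances merely tend to zero. We assume that the nonsmooth term is bounded below, the quadratic penalty functions have bounded level sets, and the step sizes satisfy the usual descent condition. We show that the iterates are bounded and change their discrete pattern only finitely often, with an explicit bound on the number of changes. If the objective and the functional constraints are convex, then the objective values converge and every accumulation point is a local minimizer. This needs no constraint qualification and holds even when no Lagrange multiplier exists. If only the functional constraints are convex and the nonsmooth term is locally Lipschitz, then every accumulation point is stationary, and it is a Karush–Kuhn–Tucker (KKT) point under Guignard's condition. Both results come from a sequential optimality condition whose bound on the growth of the multipliers is shown to be sharp.

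**Keywords** Discrete constrained optimization · $l_0$ minimization · Augmented Lagrangian method · Constraint qualification · Finite identification

## 1 Introduction

This paper is concerned with the sparse discrete problems

$$\min_x\ f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,\ \ d(x)\le0,\ \ x_j\in\mathcal D_j\ (j\in J),\ \ \|x_J\|_0\le K, \tag{1}$$

and

$$\min_x\ f(x)+g(x)+\lambda\|x_J\|_0\quad\text{s.t.}\quad c(x)=0,\ \ d(x)\le0,\ \ x_j\in\mathcal D_j\ (j\in J). \tag{2}$$

Here $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $d:\mathbb R^n\to\mathbb R^p$ are of class $C^1$, the function $g$ is proper and lower semi-continuous (lsc), $J\subseteq\{1,\dots,n\}$, $0<K<|J|$ and $\lambda>0$. Each $\mathcal D_j$ consists of the point $0$ and finitely many disjoint compact intervals that avoid $0$. We say that the *constraints are convex* if $c$ is affine and every $d_i$ is convex. We say that the *data are convex* if $f$ and $g$ are convex as well. Portfolio selection with a cardinality bound and minimum transaction levels has convex data, and such problems are already NP-hard [2].

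Local methods for problems of this kind include penalty decomposition [3] and a splitting augmented Lagrangian (AL) method [4]. The ALPA method of Teng, Yang, Yu and Song [1] combines the proximal alternating linearized minimization (PALM) method [5] with the AL scheme of [6,7]. Their main result [1, Theorems 6 and 7] states that accumulation points are feasible and, for (1), that the support stabilizes along a subsequence. It also states that an accumulation point satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) and a basic qualification (BQ) is a KKT point, and is a local minimizer if the data are convex.

For related methods the MFCQ has been weakened considerably. Chen et al. [7] use a relaxed constant positive linear dependence condition together with the BQ. Asymptotic regularity (AM-regularity) suffices for the methods in [8,9,10]. For safeguarded AL methods, an error bound or a Polyak–Łojasiewicz inequality suffices [11,12]. Birgin and Martínez [13] strengthen the stationarity obtained for cardinality constraints by means of a different subproblem solver. These results aim at multiplier rules, which can fail at a local minimizer even for convex data.

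For convex programs without discrete variables there are two approaches that need no qualification. The dual proximal point analysis imposes summability conditions on the errors [14,15,16]. The other approach allows the errors merely to vanish, but safeguards the multiplier estimates $u^k$ so that $\|u^k\|=o(\sqrt{\rho_k})$ when the penalty parameter $\rho_k$ diverges; see [16] and [17, (2.7) and Theorem 3.5]. The ALPA method fits neither approach. Its errors need not be summable, and its penalty rule only enforces a bound of order $\rho_k^{1/(1+\tau)}$ with $\tau<1$, at the iterations where the penalty increases.

In this paper we prove the following for the unmodified ALPA method. Our standing Assumption 1 is weaker than that of [1].

- For arbitrary data, the iterates are bounded. The support of the discrete iterate, and the intervals containing its nonzero entries, change at most an explicit number of times.
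- For convex data, the MFCQ and the BQ can both be deleted. The whole sequence approaches a set of local minimizers, and the objective values converge.
- For convex constraints and locally Lipschitz $g$, accumulation points are stationary without any qualification. They are KKT points under Guignard's condition, the weakest condition on the constraints for which this can hold.
- For convex $g$ and a mixture of convex and nonconvex constraints, stationarity needs only an MFCQ for the nonconvex constraints, relative to the convex part of the problem.

The proofs rest on two facts. The method always satisfies $\|u^k\|=O(\sqrt{\rho_k})$, and this bound can replace $o(\sqrt{\rho_k})$ for convex constraints. No larger order can. As a by-product, the classical method of multipliers with the same penalty test solves every convex program of the above form ($J=\emptyset$) that has a nonempty bounded solution set, under merely vanishing errors.

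The KKT statement of [1] is recovered when $g(x^k)\to g(x^*)$ along the subsequence considered. This hypothesis is used implicitly in [1] and explicitly in [9]. For nonconvex constraints our results do not contain those of [11,12]. Conversely, Section 5 gives convex constraints covered here for which both AM-regularity and the error bound fail.

Subsection 1.1 fixes the notation. Section 2 develops the optimality conditions, Section 3 recalls the method, and Section 4 contains the convergence theorem. Section 5 gives examples on sharpness, and Section 6 concludes.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors and $I_C$ for the indicator function of $C$. The regular and limiting normal cones are $\widehat N_C$ and $N_C$. The limiting and horizon subdifferentials are $\partial$ and $\partial^\infty$. We use the following rules for proper lsc functions [22, 8.7, 8.8, 9.13, 10.5, 10.10].

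- (R1) Adding a $C^1$ function shifts the subdifferential by its gradient. The subdifferential of a separable sum is the product of the subdifferentials.
- (R2) If $g_0$ or $g_1$ is Lipschitz near $x$, then $\partial(g_0+g_1)(x)\subseteq\partial g_0(x)+\partial g_1(x)$.
- (R3) Let $x^k\to x$, $g(x^k)\to g(x)<\infty$, $v^k\in\partial g(x^k)$ and $t_k\downarrow0$. Then cluster points of $\{v^k\}$ lie in $\partial g(x)$, and those of $\{t_kv^k\}$ lie in $\partial^\infty g(x)$. If $g$ is Lipschitz near $x$, then $\partial^\infty g(x)=\{0\}$.

The two problems are treated together. Let $\mathcal D=\prod_{j\in J}\mathcal D_j\subseteq\mathbb R^J$. For (1), let $h$ be the indicator function of $\{y\in\mathcal D:\|y\|_0\le K\}$. For (2), let $h=I_{\mathcal D}+\lambda\|\cdot\|_0$. For $z=(x,y)$ put

$$F=f+g,\qquad \Phi(z)=F(x)+h(y),\qquad G(z)=(c(x),d(x),x_J-y).$$

Multipliers $u=(\mu,\nu,\eta)$ belong to the cone $\mathcal K=\mathbb R^m\times\mathbb R^p_+\times\mathbb R^J$, and $\Pi$ is the projection onto $\mathcal K$. The constraint violation is $r(z)=\|\Pi G(z)\|$, and the AL function is

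$$\Psi(z;u,\rho)=\Phi(z)+\frac1{2\rho}\left(\|\Pi(u+\rho G(z))\|^2-\|u\|^2\right). \tag{3}$$

Note that $\Psi(z;0,\rho)=\Phi(z)+\frac\rho2r(z)^2$, and that

$$r(z)=0\ \Longrightarrow\ \Psi(z;u,\rho)\le\Phi(z). \tag{4}$$

## 2 First-order optimality conditions

In this section we determine what can be said about a limit of approximate critical points of (3), independently of how these points are computed.

A *cell* is a box $B=\prod_{j\in J}B_j\subseteq\operatorname{dom}h$ in which each $B_j$ is a connected component of $\mathcal D_j$. Thus a cell fixes a support and an interval for each nonzero entry. The cells partition $\operatorname{dom}h$, and $h$ takes a constant value $h(B)$ on each of them.

Let $\delta>0$ be the least distance between two components of the same $\mathcal D_j$. Distinct cells are at distance at least $\delta$, so $\partial h(y)=N_B(y)$ for $y\in B$. The tightened problem of the cell $B$ is

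$$\min\ F(x)\quad\text{s.t.}\quad x\in\mathcal F_B:=\{x: c(x)=0,\ d(x)\le0,\ x_J\in B\}. \tag{5}$$

Near any $x^*\in\mathcal F_B$, the feasible set $\mathcal F$ of (1) or (2) coincides with $\mathcal F_B$. Hence a local minimizer of (5) is a local minimizer of (1) or (2).

**Definition 1** Let $x^*\in\mathcal F_B$ with $g(x^*)<\infty$. Let $\Lambda(x^*)$ be the set of vectors

$$\nabla c(x^*)\mu+\nabla d(x^*)\nu+\sum_{j\in J}\beta_je_j,\qquad \nu\ge0,\quad \langle\nu,d(x^*)\rangle=0,\quad \beta\in N_B(x^*_J).$$

The point $x^*$ is a *KKT point* if $0\in\nabla f(x^*)+\partial g(x^*)+\Lambda(x^*)$. The *MFCQ* holds if only $(\mu,\nu,\beta)=0$ represents the zero vector. The *BQ* holds if $-\partial^\infty g(x^*)\cap N_{\mathcal F}(x^*)=\{0\}$. *Guignard's condition* holds if $\Lambda(x^*)=\widehat N_{\mathcal F}(x^*)$.

These KKT conditions are (8) and (10) of [1]. The MFCQ is the dual form of the one in [1], and each of the two basic qualifications in [1] implies ours. One always has $\Lambda(x^*)\subseteq\widehat N_{\mathcal F}(x^*)\subseteq N_{\mathcal F}(x^*)$.

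The next definition separates the convex part of the problem from the rest.

**Definition 2** Let $x^*\in\mathcal F_B$ with $g(x^*)<\infty$. A *splitting* at $x^*$ consists of a closed ball $U$ centred at $x^*$ and the following objects:

- proper lsc functions $g_0,g_1$ with $g=g_0+g_1$ on $U$, where $g_0$ is convex on $U$ and at least one of the two is Lipschitz on $U$;
- possibly empty index sets $\mathcal I_c$, $\mathcal I_d$ and $J_0\subseteq J$ such that $c_i$ is affine on $U$ for $i\in\mathcal I_c$ and $d_i$ is convex on $U$ for $i\in\mathcal I_d$.

With it we associate the convex set

$$C=\{x\in U\cap\operatorname{dom}g_0:\ c_i(x)=0\ (i\in\mathcal I_c),\ d_i(x)\le0\ (i\in\mathcal I_d),\ x_j\in B_j\ (j\in J_0)\}$$

and the mapping

$$M(x)=\partial g_1(x)+\sum_{i\notin\mathcal I_c}\mathbb R\,\nabla c_i(x)+\sum_{i\notin\mathcal I_d,\ d_i(x^*)=0}\mathbb R_+\nabla d_i(x)+\sum_{j\in J\setminus J_0}N_{B_j}(x_j^*)\,e_j .$$

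Given $x^k\to x^*$, let $\overline M$ be the set of subsequential limits of vectors $w^k\in M(x^k)$. Let $M^\infty$ be the set of subsequential limits of $w^k/\|w^k\|$ with $w^k\in M(x^k)$ and $\|w^k\|\to\infty$. The splitting is *transversal* along $\{x^k\}$ if $(-M^\infty)\cap N_C(x^*)=\emptyset$.

Transversality depends on the set $C$, not on the functions that describe it. Those functions may be arbitrarily degenerate.

**Theorem 1** *Let $x^*\in\mathcal F_B$ with $g(x^*)<\infty$. Let $z^k=(x^k,y^k)\to(x^*,x_J^*)$, $u^k\in\mathcal K$ and $\rho_k>0$ satisfy*

$$\operatorname{dist}\big(0,\partial\Psi(z^k;u^k,\rho_k)\big)\to0. \tag{6}$$

*Put $\hat u^k=\Pi(u^k+\rho_kG(z^k))$, and suppose that one of the following holds:*

*(a) $\rho_k\to\infty$ and $\|u^k\|+\|\hat u^k\|=O(\sqrt{\rho_k})$;*

*(b) $\rho_k$ is eventually constant, $\{u^k\}$ is bounded and $\hat u^k-u^k\to0$.*

*Then, for every splitting at $x^*$ that is transversal along $\{x^k\}$,*

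$$0\in\nabla f(x^*)+\overline M+\partial(g_0+I_C)(x^*)\qquad\text{and}\qquad g_0(x^k)\to g_0(x^*). \tag{7}$$

*Proof* After discarding finitely many terms, $g(x^k)<\infty$, $x^k\in\operatorname{int}U$, $y^k\in B$, and $N_{B_j}(y^k_j)\subseteq N_{B_j}(x_j^*)$ for all $j\in J$. Write $\hat u^k=(\hat\mu^k,\hat\nu^k,\hat\eta^k)$ and

$$\frac{\hat u^k-u^k}{\rho_k}=G(z^k)+s^k. \tag{8}$$

The equality components of $s^k$ vanish. Its inequality components are nonnegative, and they vanish where $\hat\nu_i^k>0$. The left side of (8) tends to zero in both cases. Hence $\hat\nu_i^k=0$ for large $k$ whenever $d_i(x^*)<0$.

By (6), (R1) and (R2), there are $v_0^k\in\partial g_0(x^k)$, $v_1^k\in\partial g_1(x^k)$ and $\beta^k\in N_B(y^k)$ such that $\beta^k-\hat\eta^k\to0$ and

$$\nabla f(x^k)+w^k+v_0^k+\sum_{i\in\mathcal I_c}\hat\mu_i^k\nabla c_i(x^k)+\sum_{i\in\mathcal I_d}\hat\nu_i^k\nabla d_i(x^k)+\sum_{j\in J_0}\hat\eta_j^ke_j\to0, \tag{9}$$

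where

$$w^k=v_1^k+\sum_{i\notin\mathcal I_c}\hat\mu_i^k\nabla c_i(x^k)+\sum_{i\notin\mathcal I_d}\hat\nu_i^k\nabla d_i(x^k)+\sum_{j\in J\setminus J_0}\beta_j^ke_j .$$

For large $k$ we have $w^k\in M(x^k)$.

Let the subscript $C$ select the components indexed by $\mathcal I_c$, $\mathcal I_d$ and $J_0$. Fix $z=(x,y)$ in $X:=(U\cap\operatorname{dom}g_0)\times B$. For $j\in J_0$ we have $\beta_j^k(y_j-y_j^k)\le0$, and therefore

$$\hat\eta_j^k(x_j-x_j^k)\le\hat\eta_j^k\big[(x_j-y_j)-(x_j^k-y_j^k)\big]+o(1).$$

Take the inner product of (9) with $x-x^k$ and use convexity on $U$. For every fixed $z\in X$ this gives

$$g_0(x^k)+\xi_k\le g_0(x)+\langle\nabla f(x^k)+w^k,x-x^k\rangle+\langle\hat u_C^k,G_C(z)\rangle+o(1), \tag{10}$$

where, by (8),

$$\xi_k:=\langle\hat u_C^k,G_C(z^k)\rangle=\frac1{\rho_k}\langle\hat u_C^k,\hat u_C^k-u_C^k\rangle .$$

The sequence $\{\xi_k\}$ is bounded in both cases. The sequence $\{g_0(x^k)\}$ is bounded below, by lower semi-continuity. If $x\in C$, we can choose $y\in B$ with $y_{J_0}=x_{J_0}$, and then $\langle\hat u_C^k,G_C(z)\rangle\le0$. Thus

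$$g_0(x^k)+\xi_k\le g_0(x)+\langle\nabla f(x^k)+w^k,x-x^k\rangle+o(1)\qquad(x\in C). \tag{11}$$

We first show that $\{w^k\}$ is bounded. Otherwise $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to w\in M^\infty$ along a subsequence. Dividing (11) by $\|w^k\|$ gives $\langle w,x-x^*\rangle\ge0$ for all $x\in C$. So $-w\in N_C(x^*)$, which contradicts transversality.

Next we show that

$$\liminf_{k\to\infty}\xi_k\ge0. \tag{12}$$

In case (b), $\xi_k\to0$. In case (a), put

$$b^k=\hat u_C^k/\sqrt{\rho_k},\qquad \pi^k=(\hat u_C^k-u_C^k)/\sqrt{\rho_k},$$

so that $\xi_k=\langle b^k,\pi^k\rangle$. Choose a subsequence that realizes the lower limit and along which $b^k\to b$ and $\pi^k\to\pi$. Since $\{w^k\}$ is bounded, dividing (10) by $\sqrt{\rho_k}$ and passing to the limit yields

$$\langle b,G_C(z)\rangle\ge0\qquad\text{for all }z\in X.$$

This inequality has no error term, and it applies to the points $z^k\in X$ themselves. The inequality components of $b$ are nonnegative, so (8) gives

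$$\langle b,\pi^k\rangle=\sqrt{\rho_k}\,\langle b,G_C(z^k)+s_C^k\rangle\ge0 .$$

Hence $\xi_k\to\langle b,\pi\rangle\ge0$ along the subsequence, and (12) follows.

Finally, (11) with $x=x^*$ and (12) give $\limsup g_0(x^k)\le g_0(x^*)$. So $g_0(x^k)\to g_0(x^*)$. For a cluster point $w\in\overline M$ of $\{w^k\}$, (11) and (12) now give

$$g_0(x^*)\le g_0(x)+\langle\nabla f(x^*)+w,x-x^*\rangle\qquad(x\in C).$$

This is the inclusion in (7). ∎

It is known that approximate stationarity with vanishing complementarity products implies optimality in convex programs [20]. Here the products are only known to be bounded, and the argument for (12) supplies the missing sign. The use of a sign property of the abnormal multiplier $b$ is in the spirit of pseudonormality [21].

**Theorem 2** *Let $x^*$ and $(z^k,u^k,\rho_k)$ be as in Theorem 1, with (a) or (b). Then the following statements hold:*

*(i) If $g$ and the constraints are convex near $x^*$, then $0\in\nabla f(x^*)+\partial(g+I_{\mathcal F})(x^*)$ and $g(x^k)\to g(x^*)$. If $f$ is also convex near $x^*$, then $x^*$ is a local minimizer of (1) or (2).*

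*(ii) Let the constraints be convex near $x^*$. Let $g$ be Lipschitz near $x^*$ or, more generally, let the BQ hold and $g(x^k)\to g(x^*)$. Then $0\in\nabla f(x^*)+\partial g(x^*)+N_{\mathcal F}(x^*)$. Under Guignard's condition, $x^*$ is a KKT point.*

*(iii) Consider a splitting with $g_0=g$, $g_1=0$ and $J_0=J$. Suppose that*

$$-\sum_{i\notin\mathcal I_c}\mu_i\nabla c_i(x^*)-\sum_{i\notin\mathcal I_d,\ d_i(x^*)=0}\nu_i\nabla d_i(x^*)\in N_C(x^*),\qquad\nu_i\ge0,$$

*forces all these $\mu_i$ and $\nu_i$ to vanish. Then $0\in\nabla f(x^*)+M(x^*)+\partial(g+I_C)(x^*)$.*

*(iv) For the splitting with $g_0=0$ and empty index sets, $x^*$ is a KKT point whenever $\overline M\subseteq M(x^*)$. This inclusion holds if the MFCQ and the BQ hold and $g(x^k)\to g(x^*)$.*

*Proof* (i) Put $g$ and all constraints into the convex part. Then $M\equiv\{0\}$ and $M^\infty=\emptyset$, and $g+I_C=g+I_{\mathcal F}$ near $x^*$. Theorem 1 gives the first claims. If $f$ is convex on $U$, then (7) says that $x^*$ minimizes $F$ over $\mathcal F_B\cap U$.

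(ii) Put all constraints into the convex part and take $g_0=0$, $g_1=g$. By (R3), $\overline M\subseteq\partial g(x^*)$ and $M^\infty\subseteq\partial^\infty g(x^*)$. Also $N_C(x^*)=N_{\mathcal F}(x^*)=\widehat N_{\mathcal F}(x^*)$. So the BQ gives transversality, and (7) gives both claims.

(iii) Since $0\in N_C(x^*)$, no nonzero admissible combination of the displayed gradients vanishes. By compactness and continuity, the coefficients of any $w^k\in M(x^k)$ are then $O(\|w^k\|)$. Hence $\overline M\cup M^\infty\subseteq M(x^*)$. The hypothesis now implies transversality, and (7) applies.

(iv) Here $N_C(x^*)=\{0\}$, so the splitting is transversal. Moreover $M(x^*)=\partial g(x^*)+\Lambda(x^*)$, which proves the first claim.

For the second, let $w^k\in M(x^k)$ converge along a subsequence, and let $(v^k,\mu^k,\nu^k,\beta^k)$ be the subgradient and coefficients representing $w^k$. Suppose these tuples are unbounded. Normalizing them and using (R3), we obtain a nonzero tuple $(v,\mu,\nu,\beta)$ such that $v\in\partial^\infty g(x^*)$ and $(\mu,\nu,\beta)$ represents $-v\in\Lambda(x^*)$. The BQ gives $v=0$, and the MFCQ then gives $(\mu,\nu,\beta)=0$, a contradiction. So the tuples are bounded, and (R3) shows that $\lim w^k\in M(x^*)$. ∎

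Statement (iv) is standard and is included for comparison. When $g(x^k)\to g(x^*)$, the inclusion $\overline M\subseteq M(x^*)$ also follows from the AM-regularity of [9].

## 3 Augmented Lagrangian Proximal Alternating Method

In this section we recall the method of [1] in a form that covers both problems. Write $\Psi_k=\Psi(\cdot\,;u^k,\rho_k)$, and let $\varphi_k$ be its smooth part, so that $\Psi_k(z)=g(x)+\varphi_k(z)+h(y)$. Let $x^{\rm feas}$ be feasible with $g(x^{\rm feas})<\infty$, and put $z^{\rm feas}=(x^{\rm feas},x_J^{\rm feas})$.

**ALPA method for (1) and (2):**
Choose positive $\varepsilon_k\to0$, $u^0\in\mathcal K$, $\rho_0>0$, $\sigma>1$, $\theta,\tau\in(0,1)$ and $\gamma_1,\gamma_2>1$. Choose $z_0^0$ and a finite $\Upsilon\ge\max\{\Phi(z^{\rm feas}),\Psi_0(z_0^0)\}$. For $k=0,1,\dots$ perform the following steps.

(1) Starting from $(x_0,y_0)=z_0^k$, compute for $l=0,1,\dots$

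$$x_{l+1}\in\arg\min_x\ g(x)+\langle\nabla_x\varphi_k(x_l,y_l),x-x_l\rangle+\tfrac{\gamma_1L_l^k}{2}\|x-x_l\|^2,$$

$$y_{l+1}\in\arg\min_y\ h(y)+\langle\nabla_y\varphi_k(x_{l+1},y_l),y-y_l\rangle+\tfrac{\gamma_2\rho_k}{2}\|y-y_l\|^2 .$$

Let $z^k=(x^k,y^k)$ be the first computed point with $\operatorname{dist}(0,\partial\Psi_k(z^k))<\varepsilon_k$.

(2) Put $u^{k+1}=(\mu^{k+1},\nu^{k+1},\eta^{k+1})=\Pi(u^k+\rho_kG(z^k))$ and

$$V_k=\max\big\{\|c(x^k)\|,\ \|x_J^k-y^k\|,\ \|\min\{\nu^{k+1},-d(x^k)\}\|\big\}.$$

(3) If $k=0$ or $V_k\le\theta V_{k-1}$, keep $\rho_{k+1}=\rho_k$. Otherwise put

$$\rho_{k+1}=\max\{\sigma\rho_k,\|\mu^{k+1}\|^{1+\tau},\|\nu^{k+1}\|^{1+\tau},\|\eta^{k+1}\|^{1+\tau}\}.$$

(4) If $\Psi_{k+1}(z^k)>\Upsilon$, restart from $z_0^{k+1}=z^{\rm feas}$. Otherwise put $z_0^{k+1}=z^k$.

**Assumption 1** *(i) The function $g$ is bounded below, and $\Psi(\cdot\,;0,\rho)$ has bounded level sets for every $\rho>0$.*

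*(ii) For each fixed $k$, the numbers $L_l^k$ lie in a compact subset of $(0,\infty)$, and*

$$\varphi_k(x_{l+1},y_l)\le\varphi_k(x_l,y_l)+\langle\nabla_x\varphi_k(x_l,y_l),x_{l+1}-x_l\rangle+\tfrac{L_l^k}2\|x_{l+1}-x_l\|^2 .$$

**Remark 1** Assumptions 1 and 2 of [1], for (1) and (2) respectively, imply the assumption above. We need neither the Kurdyka–Łojasiewicz property nor global Lipschitz constants, so $L_l^k$ may be found by backtracking. In [1] the initial $y$ may lie outside $\operatorname{dom}h$. One PALM step repairs this, and our analysis then applies from $k=1$ on, with $(u^1,\rho_1)$ in place of $(u^0,\rho_0)$.

## 4 Convergence Analysis

In this section we treat the inner loops, then the multipliers, and then the outer iterates. The first result uses the sufficient decrease argument of [5].

**Theorem 3** *Under Assumption 1, every inner loop is finite, and $\Psi_k(z^k)\le\Psi_k(z_0^k)\le\Upsilon$. Each PALM step decreases $\Psi_k$ by at least*

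$$\tfrac{(\gamma_1-1)L_l^k}2\|x_{l+1}-x_l\|^2+\tfrac{(\gamma_2-1)\rho_k}2\|y_{l+1}-y_l\|^2 . \tag{13}$$

*Proof* The bound $\Psi_k(z_0^k)\le\Upsilon$ follows from the restart rule and inequality (4). To obtain (13), compare the two minimizers in step (1) with $x_l$ and $y_l$. Then use Assumption 1(ii) and the fact that $\varphi_k(x,\cdot)$ is quadratic with Hessian $\rho_kI$.

Since $\Pi$ is nonexpansive, $\rho r(z)\le\|\Pi(u+\rho G(z))\|+\|u\|$. Hence

$$\Psi(z;u,\rho)\ge\Psi(z;0,\rho/2)-\|u\|^2/\rho .$$

So the lsc function $\Psi_k$ has bounded level sets and is bounded below. An infinite inner loop would therefore be bounded, and its steps would tend to zero by (13). The optimality conditions of step (1) show that $\partial\Psi_k(x_{l+1},y_{l+1})$ contains

$$\nabla\varphi_k(x_{l+1},y_{l+1})-\Big(\nabla_x\varphi_k(x_l,y_l)+\gamma_1L_l^k(x_{l+1}-x_l),\ \nabla_y\varphi_k(x_{l+1},y_l)+\gamma_2\rho_k(y_{l+1}-y_l)\Big).$$

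This vector would tend to zero, because $\nabla\varphi_k$ is uniformly continuous on bounded sets. So the stopping test is eventually met. ∎

We now fix constants that depend only on $\sigma$ and $\theta$. Put $q=\sigma^{1/4}$. Choose an integer $N\ge1$, and then $\kappa\in(0,\frac12]$, such that

$$\vartheta:=1+\frac{4\theta^N}{1-\theta}<q,\qquad \chi^{N+1}\vartheta\le q\quad\text{for }\chi:=\frac{1+\kappa}{1-\kappa}. \tag{14}$$

Write $r_k=r(z^k)$. A *stage* is a maximal set of consecutive indices with the same penalty parameter. An index $k$ is *terminal* if $\rho_{k+1}>\rho_k$.

Inequalities like (15) below appear in [18] and [19, Theorem 4.2], where they are summed to give $\|u^k\|^2/\rho_k=O(k)$. Theorem 1 requires a bound independent of $k$, which we obtain by a contraction from one stage to the next.

**Lemma 1** *Let $\{z^k\}$ be any sequence, and let $u^{k+1}$ and $V_k$ be given by step (2). Let $\rho_{k+1}=\rho_k$ when the test in step (3) holds, and $\rho_{k+1}\ge\sigma\rho_k$ otherwise. Suppose that, for some $\Delta\ge0$ and all $k$,*

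$$\|u^{k+1}\|^2-\|u^k\|^2\le2\rho_k\Delta+\kappa\rho_k^2r_k^2 . \tag{15}$$

*Put*

$$A=q\left(\frac{\|u^0\|}{\sqrt{\rho_0}}+\frac{q(N+1)\sqrt{2\Delta}}{q-1}\right). \tag{16}$$

*Then the following statements hold:*

*(i) For all $k$, $\max\{\|u^k\|,\|u^{k+1}\|\}\le A\sqrt{\rho_k}$ and $\max\{r_k,V_k\}\le2A/\sqrt{\rho_k}$. Moreover $r_k\to0$.*

*(ii) The sum of $\|u^{k+1}-u^k\|^2/\rho_k$ over the nonterminal indices of any stage is at most $41A^2/(1-\theta)^2$. If $\{\rho_k\}$ is bounded, then $\{u^k\}$ converges.*

*Proof* Checking the two signs of $d_i(x^k)$ gives

$$[d_i(x^k)]_+\le|\min\{\nu_i^{k+1},-d_i(x^k)\}|\le|\nu_i^{k+1}-\nu_i^k|/\rho_k .$$

Put $a_k=\|u^k\|/\sqrt{\rho_k}$, $b_k=\|u^{k+1}\|/\sqrt{\rho_k}$ and $D=\sqrt{2\Delta}$. The last display and the nonexpansiveness of $\Pi$ give

$$r_k\le\sqrt3\,V_k,\qquad\sqrt{\rho_k}\max\{r_k,V_k\}\le a_k+b_k,\qquad b_k\le a_k+\sqrt{\rho_k}\,r_k . \tag{17}$$

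By (15) and (17), $b_k^2-a_k^2\le D^2+\kappa(a_k+b_k)^2$. It follows that $b_k-a_k\le D+\kappa(a_k+b_k)$. Indeed, this is trivial if $a_k+b_k\le D$, and otherwise we divide by $a_k+b_k$. Hence

$$b_k\le\chi(a_k+D). \tag{18}$$

Consider a stage with first index $s$ and parameter $\rho$. For its nonterminal indices we have $a_{k+1}=b_k$ and

$$V_k\le\theta^{k-s}V_s. \tag{19}$$

Put $H=\chi^N(a_s+ND)$. By (18), $a_k,b_k\le H$ for the indices $k<s+N$ of the stage. In particular $\sqrt\rho\,V_s\le2H$. For nonterminal $k\ge s+N$, (17) and (19) give $a_{k+1}\le a_k+4H\theta^{k-s}$. Thus $a_k\le\vartheta H$ throughout the stage. Applying (18) once more and using (14), we get

$$\max\{a_k,b_k\}\le\chi(\vartheta H+D)\le q\big(a_s+(N+1)D\big) \tag{20}$$

for every index of the stage.

If a next stage begins at $s'$, then

$$a_{s'}\le b_{s'-1}/\sqrt\sigma\le q^{-1}\big(a_s+(N+1)D\big).$$

By induction, $a_s\le a_0+(N+1)D/(q-1)$ at the start of every stage. Now (20) and (17) give the bounds in (i). They imply $r_k\to0$ if $\rho_k\to\infty$. Otherwise the last stage is infinite, and $r_k\to0$ by (19).

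For (ii), write $u^{k+1}-u^k=v_+^k-v_-^k$, where

$$v_+^k=\rho\,\Pi G(z^k),\qquad v_-^k=(0,[\nu^k-\nu^{k+1}]_+,0).$$

These two vectors are orthogonal. The sums below run over the nonterminal indices of the stage. By (17), (19) and (i),

$$\sum\|v_+^k\|\le\frac{4A\sqrt\rho}{1-\theta}.$$

Since $v_-^k\ge0$ and all $\nu^k\ge0$,

$$\Big(\sum\|v_-^k\|^2\Big)^{1/2}\le\Big\|\sum v_-^k\Big\|\le\|u^s\|+\sum\|v_+^k\|\le\frac{5A\sqrt\rho}{1-\theta}.$$

This gives the constant $4^2+5^2=41$. If $\{\rho_k\}$ is bounded, both series converge on the last stage, and so does $\{u^k\}$. ∎

We can now state the main result. Let

$$\Delta=\Upsilon-\min_z\Psi(z;0,\kappa\rho_0),\qquad W=\Delta+\frac{43A^2}{(1-\theta)^2},\qquad\hat\rho=\frac{2W}{(\gamma_2-1)\delta^2}, \tag{21}$$

with $A$ given by (16). Assumption 1 and the choice of $\Upsilon$ give $0\le\Delta<\infty$.

**Theorem 4** *Let Assumption 1 hold, and let the ALPA method be applied to problem (1) or (2). Then the following statements hold:*

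*(i) The sequence $\{z^k\}$ is bounded, $\|u^k\|\le A\sqrt{\rho_k}$, $r_k\le2A/\sqrt{\rho_k}$ and $r_k\to0$. Every accumulation point has the form $(x^*,x_J^*)$ with $x^*$ feasible and $g(x^*)<\infty$.*

*(ii) Over the entire run, including all inner steps and restarts, the cell containing $y$ changes at most*

$$1+\frac{2\sigma}{\sigma-1}\cdot\frac{\hat\rho}{\rho_0}$$

*times. No PALM step changes it once $\rho_k>\hat\rho$. In particular, there is a final cell $B^*$ that contains all sufficiently late $y$-iterates.*

*(iii) Every convergent subsequence of $\{z^k\}$ satisfies (6) and one of the conditions (a), (b) of Theorem 1. Hence Theorems 1 and 2 apply at every accumulation point. In particular, if the constraints are convex and $g$ is locally Lipschitz, then*

$$0\in\nabla f(x^*)+\partial g(x^*)+N_{\mathcal F}(x^*),$$

*and $x^*$ is a KKT point under Guignard's condition.*

*(iv) Suppose that the data are convex. Then problem (5) for $B^*$ has a nonempty solution set $S^*$ and a finite value $F^*$, and*

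$$\operatorname{dist}(x^k,S^*)\to0,\qquad F(x^k)\to F^*,\qquad F^*+h(B^*)\le\Upsilon .$$

*Every accumulation point of $\{x^k\}$ is a local minimizer of (1) or (2), without any constraint qualification. If $S^*$ is a single point, then $\{x^k\}$ converges to it.*

*Proof* Theorem 3 and the definition of $\Delta$ give

$$\Phi(z^k)+\frac{\|u^{k+1}\|^2-\|u^k\|^2}{2\rho_k}=\Psi_k(z^k)\le\Upsilon,\qquad\Phi(z^k)\ge\Upsilon-\Delta-\frac{\kappa\rho_0}2r_k^2 . \tag{22}$$

Since $\rho_0\le\rho_k$, (15) holds and Lemma 1 applies. In particular $\Phi(z^k)\le\Upsilon+A^2/2$ and $\rho_0r_k^2\le4A^2$. So $\{z^k\}$ lies in a level set of $\Psi(\cdot\,;0,\rho_0)$ and is bounded. At an accumulation point, $r$ vanishes by continuity, and $\Phi$ is finite by lower semi-continuity. This proves (i).

For (ii), we bound the total decrease produced by the PALM steps of one stage. The function $u\mapsto\frac12\|\Pi(u+\rho G(z))\|^2$ has the nonexpansive gradient $\Pi(u+\rho G(z))$. Hence $\Psi(z^k;\cdot\,,\rho_k)$ is concave, with gradient $(u^{k+1}-u^k)/\rho_k$ at $u^k$. A restart can only lower $\Psi_{k+1}$. So, for nonterminal $k$,

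$$\Psi_{k+1}(z_0^{k+1})\le\Psi_{k+1}(z^k)\le\Psi_k(z^k)+\|u^{k+1}-u^k\|^2/\rho_k .$$

Also, (22) and $\kappa\le\frac12$ give $\Psi_k(z^k)\ge\Upsilon-\Delta-2A^2$ for all $k$. Let $s$ be the first index of a stage and $t$ any of its indices. By Lemma 1(ii),

$$\sum_{k=s}^t\big[\Psi_k(z_0^k)-\Psi_k(z^k)\big]\le\Psi_s(z_0^s)-\Psi_t(z^t)+\frac{41A^2}{(1-\theta)^2}\le W .$$

Let $\rho$ be the parameter of this stage. By (13), a PALM step that changes the cell contributes at least $(\gamma_2-1)\rho\delta^2/2$ to the sum. So the stage contains at most $\hat\rho/\rho$ such steps, and none if $\rho>\hat\rho$.

The parameters of successive stages grow at least by the factor $\sigma$. The whole run therefore contains at most $\sigma\hat\rho/((\sigma-1)\rho_0)$ such steps. Every restart leads to the cell of $x_J^{\rm feas}$, so two restarts that change the cell are separated by a PALM step that changes it. This proves (ii).

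For (iii), note that (6) follows from the stopping test, and that $\hat u^k=u^{k+1}$. If $\rho_k\to\infty$, Lemma 1(i) gives condition (a). Otherwise Lemma 1(ii) gives condition (b).

For (iv), let $x^k\to x^*$ along a subsequence. By (i) and (ii), $x^*\in\mathcal F_{B^*}$. By Theorem 2(i), $x^*$ is a local minimizer of (1) or (2), and $F(x^k)\to F(x^*)$ along the subsequence. Problem (5) is convex, so $x^*\in S^*$ and $F(x^*)=F^*$. Since $\{x^k\}$ is bounded and the subsequence was arbitrary, both limits hold for the whole sequence.

Finally, suppose that $F^*+h(B^*)>\Upsilon$. By (22), $\|u^k\|^2$ would then decrease by at least a fixed positive amount at every late iteration, which is impossible. ∎

**Remark 2** The bound in (ii) depends on the problem only through $\Delta$ and $\delta$. The number of cells does not enter. The bound also supports the end game strategy of [1], which fixes the current cell and solves the tightened problem. Once $\rho_k>\hat\rho$, the cell can change at most once more, and only by a restart.

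**Remark 3** Guignard's condition in (iii) cannot be weakened, for the classical reason given in [23]. Suppose that it fails at $x^*\in\mathcal F_B$ for convex constraints. Take $v\in N_{\mathcal F}(x^*)\setminus\Lambda(x^*)$, $g=0$ and $f(x)=\frac12\|x-x^*\|^2-\langle v,x\rangle$. Then $x^*$ is the unique solution of (5), but it is not a KKT point. By (iv), every run that satisfies Assumption 1 and has final cell $B$ still converges to $x^*$.

For convex data without discrete variables, the feasible point, the restarts and the descent property of the inner solver can also be dropped.

**Theorem 5** *Let $J=\emptyset$ and let the data be convex. Suppose that $\min\{F(x):c(x)=0,\ d(x)\le0\}$ has a finite value $F^*$ and a nonempty bounded solution set $S^*$. Let $x^k$ be any points with $\operatorname{dist}(0,\partial\Psi_k(x^k))\le\varepsilon_k\to0$. Update $u^k$ by step (2). Keep $\rho_k$ when the test in step (3) holds, and multiply it by $\sigma$ otherwise. Then $\operatorname{dist}(x^k,S^*)\to0$ and $F(x^k)\to F^*$.*

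*Proof* Fix $\bar x\in S^*$ and put $\Theta=F+\frac{\kappa\rho_0}2r^2$. Suppose that this lsc convex function has an unbounded level set. Then there is $v\ne0$ with $\Theta(\bar x+tv)\le F^*$ for all $t\ge0$. Since $F$ has an affine minorant, $r(\bar x+tv)=O(\sqrt t)$ as $t\to\infty$. This function of $t$ is convex, nonnegative and zero at $0$, so it vanishes for all $t\ge0$. Then $S^*$ contains a ray, a contradiction.

Hence $\Theta(x)\ge2\alpha\|x-\bar x\|-\alpha'$ for some $\alpha>0$ and $\alpha'\in\mathbb R$ [22, Corollary 3.27]. By convexity and (4), $\Psi_k(x^k)\le F^*+\varepsilon_k\|x^k-\bar x\|$. As soon as $\varepsilon_k\le\alpha$, we obtain

$$\frac{\|u^{k+1}\|^2-\|u^k\|^2}{2\rho_k}+\alpha\|x^k-\bar x\|\le F^*+\alpha'+\frac{\kappa\rho_k}2r_k^2 . \tag{23}$$

So (15) holds for all $k$ if $\Delta$ is large enough. Lemma 1 and (23) show that $\{x^k\}$ is bounded and $r_k\to0$. Moreover $F(x^k)\le\Psi_k(x^k)+A^2/2$ is bounded above. Thus every accumulation point is feasible and has finite objective value. As in Theorem 4, Lemma 1 gives condition (a) or (b). Applying Theorem 2(i) to every convergent subsequence completes the proof. ∎

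## 5 Examples

In this section we examine the sharpness of the hypotheses. The first result shows that $\sqrt\rho$ is the exact threshold for the growth of the multipliers.

**Theorem 6** *For a function $\omega:(0,\infty)\to(0,\infty)$ the following statements are equivalent:*

*(i) $\limsup_{\rho\to\infty}\omega(\rho)/\sqrt\rho<\infty$.*

*(ii) For every problem (1) or (2) with convex data, a feasible point $x^*$ with $g(x^*)<\infty$ is a local minimizer whenever (6) holds for some $z^k\to(x^*,x_J^*)$, $\rho_k\to\infty$ and $u^k\in\mathcal K$ with $\|u^k\|\le\omega(\rho_k)$.*

*Proof* Assume (i), and take sequences as in (ii). Let $B$ be the cell of $x_J^*$, so that $y^k\in B$ for large $k$. Since $\Psi_k$ is convex on $\mathbb R^n\times B$, (4) and (6) give $\Psi_k(z^k)\le\Phi(x^*,x_J^*)+o(1)$. As $\Phi$ is lsc, it follows that $\|\hat u^k\|^2\le\|u^k\|^2+o(\rho_k)$. So condition (a) holds, and Theorem 2(i) gives (ii).

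Now suppose that (i) fails. For $k\ge2$ choose $\rho_k$ with $\rho_{k+1}\ge16\rho_k$ and $\omega(\rho_k)\ge5\cdot2^k\sqrt{\rho_k}$. Put $t_k=2^k/\sqrt{\rho_k}$, so that $t_{k+1}\le t_k/2$. Let $\psi_j$ be the convex function with $\psi_j(0)=0$ and $\psi_j'(s)=\min\{1,[s]_+/t_j\}$.

Consider (2) with $n=2$, $J=\{2\}$, $\mathcal D_2=\{0\}\cup[1,3]$, $g=0$ and

$$f(x)=x_2,\qquad c(x)=x_1,\qquad d(x)=\sum_{j\ge2}4^{-j}\psi_j(x_1-t_jx_2). \tag{24}$$

The series and its gradient series converge locally uniformly, so $d$ is convex and $C^1$. It vanishes on $\{0\}\times[1,3]$. Hence $x^*=(0,2)$ is feasible but is not a local minimizer.

Take $x^k=(3t_k,2)$ and $y^k=2$. The argument $3t_k-2t_j$ is negative for $j<k$ and is at least $t_j$ for $j\ge k$. Therefore $\nabla d(x^k)=(P_k,-T_k)$, where

$$P_k=\sum_{j\ge k}4^{-j}=\tfrac43\,4^{-k},\qquad T_k=\sum_{j\ge k}4^{-j}t_j\in[4^{-k}t_k,\ P_kt_k].$$

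Also $0\le d(x^k)\le3t_kP_k$. Define

$$\mu^k=-P_k/T_k-3\rho_kt_k,\qquad\nu^k=1/T_k-\rho_kd(x^k),\qquad\eta^k=0 .$$

Since $\rho_kd(x^k)T_k\le3\rho_kt_k^2P_k^2=\frac{16}3\,4^{-k}<1$, we have $0\le\nu^k\le2^k\sqrt{\rho_k}$. Moreover $|\mu^k|\le4\cdot2^k\sqrt{\rho_k}$. Thus $u^k\in\mathcal K$ and $\|u^k\|\le\omega(\rho_k)$.

Finally, $\hat u^k=(-P_k/T_k,\,1/T_k,\,0)$, and

$$(0,1)-\frac{P_k}{T_k}(1,0)+\frac1{T_k}(P_k,-T_k)=0 .$$

So $0\in\partial\Psi_k(z^k)$ for all $k$, and (ii) fails. ∎

In particular, the bound $\|u^k\|\le\rho_k^{1/(1+\tau)}$ suggested by step (3) would not by itself yield Theorem 4(iv).

**Example 1** Here Theorem 4 gives a KKT point although the MFCQ, AM-regularity and the error bound all fail. Let $d$ be the function in (24) with $t_j=2^{-j}$. In $\mathbb R^4$, keep $J$ and $\mathcal D_2$ as above and impose the convex constraints

$$x_1=0,\qquad d(x_1,x_2)\le0,\qquad-x_4\le0,\qquad[x_3^2-x_4]_+^2\le0 .$$

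Near $x^*=(0,2,0,0)$ the feasible set is $\{x_1=0,\ x_4\ge x_3^2\}$. Hence

$$\widehat N_{\mathcal F}(x^*)=\mathbb Re_1-\mathbb R_+e_4=\Lambda(x^*),$$

so Guignard's condition holds. For any $f$ and any locally Lipschitz $g$, the point $x^*$ is therefore a KKT point whenever a run satisfying Assumption 1 accumulates there.

The MFCQ fails because two active gradients vanish. AM-regularity of the constraints fails because $(\nabla d-P_ke_1)/T_k=-e_2\notin\Lambda(x^*)$ at the points $(3t_k,2,0,0)$. The error bound fails because at $(0,2,t,0)$ the violation is $t^4$, while the distance to $\mathcal F$ is of order $t^2$.

**Example 2** For discontinuous nonconvex $g$, the hypothesis $g(x^k)\to g(x^*)$ in Theorem 2(ii) and (iv) cannot be omitted, even for runs satisfying Assumption 1. Consider (2) with $n=2$, $J$ and $\mathcal D_2$ as above, $f=0$, no functional constraints, and

$$g(x)=\begin{cases}\frac12x_1^2+1,&x_1>0,\\[2pt] \frac12x_1^2+x_1,&x_1\le0.\end{cases}$$

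Start from $x=(1,2)$, $y=2$, $u^0=0$ and $\rho_0=1$. Take $\varepsilon_k=2^{-k}$, $\gamma_1=2$ and $\gamma_1L_l^k=t:=5\cdot4^k$. These $L_l^k$ are valid Lipschitz constants, though not the smallest ones.

Throughout the run $x_2=y=2$, and no restart occurs. In a step from $x_1\in[2^{-k},1]$, the proximal objective has minimum at most $3/2$ on the positive branch and is at least $2$ on the other branch. So the step replaces $x_1$ by $tx_1/(1+t)$. By induction, $2^{-k-1}\le x_1^k<2^{-k}$, and $x^k\to x^*=(0,2)$. The MFCQ and the BQ hold at $x^*$. However, $\partial g(x^*)=[1,\infty)\times\{0\}$ and $\Lambda(x^*)=\{0\}$, so $x^*$ is not a KKT point.

## 6 Conclusion

Under Assumption 1, the ALPA method has bounded iterates and settles on one cell after an explicitly bounded number of changes. For convex data it solves the tightened problem of that cell in the limit, so its accumulation points are local minimizers whether or not multipliers exist. For convex constraints and locally Lipschitz $g$, Guignard's condition suffices for KKT points. The optimality statements rest on the bound $\|u^k\|=O(\sqrt{\rho_k})$, which the method satisfies automatically and which cannot be relaxed in the underlying optimality condition. The results are local, and do not assert that the final cell contains a global minimizer.
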